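# Cyclic coordinate descent in hydrothermal problems with arbitrarily many plants

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we ask whether the number of sweeps needed by cyclic coordinate descent must grow with the number of hydro-plants among which a given capacity is divided. We consider hydraulically independent plants with prescribed head, convex and possibly nonsmooth discharge curves, and one volume constraint each. The plants may all be different and may pump. We assume that the thermal cost is smooth and strongly convex, and that the hydraulic capacity can alter the marginal cost only by a sufficiently small fraction. We then prove that the normalized error after $k$ sweeps is $O((\log k)^{-1/16})$, uniformly in the number of plants, their curves, their order and the starting schedule. With a second integral constraint per plant this is false, and the number of sweeps can be proportional to the number of plants. For a quadratic cost and two load periods we remove the smallness condition and obtain the sharp uniform rate $k^{-1/2}$.

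**Keywords** Hydrothermal coordination · Coordinate descent · Pumped storage · Uniform convergence

## 1 Introduction

In this paper we study how the algorithm of Bayón, Grau, Ruiz and Suárez [1] behaves when the number $m$ of hydro-plants is large. Each sweep of this algorithm optimizes the plants one after another, with the other schedules held fixed.

The convergence theorem of [1] concerns a fixed system, and large systems are examined by experiment. Five plants require 10 sweeps, and ten plants, obtained by duplication, require 20. When the transmission losses in the pumping zone are removed, the optimum is no longer unique and 39 sweeps are required. Duplication, however, increases the installed capacity as well as the number of blocks. We therefore ask: *if the total capacity is fixed, can the algorithm be made arbitrarily slow by dividing it among many different, possibly lossless, plants?*

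The general theory does not exclude this. The $O(1/k)$ estimates for cyclic block methods [2–4] have constants that grow with $m$, and in our normalization their argument gives $O(m/k)$. Beck, Pauwels and Sabach [5] ask whether such a dependence can be removed for the cyclic conditional gradient method. Saha and Tewari [6] remove it for scalar blocks under an isotonicity hypothesis and with a special starting point. On the other hand, Sun and Ye [7] and Lee and Wright [8] show that the cyclic order is slow on quadratics coupled through the sum of the variables, which is the coupling present here. The recent contraction estimates of Park [9] and of Gladin and Ibodova [10] depend on the geometry of the individual problem. We know of no bound independent of $m$ for arbitrary different plants.

We shall show that the answer depends on the number of integral constraints per plant. Let $G_k$ be the cost error after $k$ sweeps, divided by the curvature of the thermal cost, the square of the total capacity and the length of the horizon. For the convex model of Section 2 we prove the following.

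- With one volume constraint per plant, $G_k\le C(\log k)^{-1/16}$, provided the relative influence $\theta$ of the hydraulic capacity on the marginal cost is below a threshold (Theorem 1). The threshold and $C$ depend only on a condition number of the thermal cost.
- For a quadratic cost and two load periods, $G_k\le Ck^{-1/2}$ with no smallness condition (Theorem 2). The exponent cannot be improved (Example 1).
- If each plant also has its total energy prescribed, $G_k$ can remain above an absolute constant for $m/20$ sweeps, however small $\theta$ is (Example 2).

The last statement shows that Theorem 1 cannot follow from an argument valid for all convex blocks. Its proof uses the fact that the changes of one plant's schedule over many sweeps nearly form a circulation in a bipartite graph. We combine this with a lemma of Goemans [11], a counting argument of the kind used for Eulerian digraphs in [12], and the Hardy–Littlewood maximal inequality. Theorem 2 adapts the doubling of variables of Kruzhkov [13] and Crandall and Liggett [14].

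## 2 Statement of the problem

The schedule of the $i$-th plant is its effective power, a measurable function $h_i:[0,T]\to[H_{i\min},H_{i\max}]$. Negative values represent pumping. We put
$$c_i=H_{i\max}-H_{i\min}>0,\qquad c=c_1+\dots+c_m .$$

The rate of discharge is $w_i(t,h_i(t))$. We assume that $w_i$ is bounded, measurable in $t$, and continuous and convex in its second variable. Its right derivative $w_i'$ in that variable lies between two positive constants, which may depend on $i$ in any way. The admissible schedules form the set
$$\Theta_i=\Big\{h_i:\ \int_0^T w_i(t,h_i(t))\,dt=b_i\Big\},$$
where $\int_0^T w_i(t,H_{i\min})\,dt<b_i<\int_0^T w_i(t,H_{i\max})\,dt$.

This covers the isolated plants of [1] when the head is a prescribed function of time. Then $w_i(t,\cdot)$ is the inverse of the concave increasing generation function, and pumping gives it a corner at $0$. Transmission losses may be present or absent.

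Given a bounded measurable demand $P_d$, we minimize
$$J(\mathbf h)=\int_0^T\Psi(P(t))\,dt,\qquad P=P_d-\sum_{i=1}^m h_i,$$
over $\Theta_1\times\dots\times\Theta_m$. On an interval containing all values of $P$ allowed by the power limits, we assume that $\Psi'$ is Lipschitz and that
$$0<p_0\le\Psi'\le\kappa p_0,\qquad 0<L/\kappa\le\Psi''\le L\quad\text{a.e.}\tag{1}$$

Replacing $=b_i$ by $\le b_i$ gives a convex problem on a weakly compact subset of $(L^2)^m$. Since $\Psi'>0$, its minimizers use all the water. Hence the original problem has a minimizer $\mathbf h^*$, with value $J^*$. For the same reason each single-plant problem has a minimizer, which is unique by strict convexity.

**Definition 1** Let $\mathbf h^0$ be admissible. The $k$-th *sweep* obtains $\mathbf h^k$ from $\mathbf h^{k-1}$ by minimizing $J$ over $\Theta_1,\dots,\Theta_m$ in turn. The *normalized error* and the *hydraulic influence* are
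$$G_k=\frac{J(\mathbf h^k)-J^*}{Lc^2T},\qquad \theta=\frac{Lc}{p_0}.$$

In Sections 3–5 we choose units in which $T=c=p_0=1$, so that $L=\theta$. The norm of $L^2(0,1)$ is written $\|\cdot\|$. The letter $C$ denotes positive constants that depend only on $\kappa$.

## 3 Minimum condition and descent estimates

We shall use the coordination condition on the rectangle $Q_i=[0,1]\times[H_{i\min},H_{i\max}]$, whose points are denoted $(t,\xi)$.

**Lemma 1** *Let $h_i$ minimize $J$ with the other schedules fixed, and let $p=\Psi'(P)$ be the resulting marginal cost. Then $h_i$ maximizes $\int ph$ over $\Theta_i$, and there is $\mu>0$ such that, a.e. on $Q_i$,*
$$\mu w_i'\le p\ \text{ if }\ \xi<h_i(t),\qquad \mu w_i'\ge p\ \text{ if }\ \xi>h_i(t).\tag{2}$$
*If $\tilde h_i$ is the minimizer for another choice of the other schedules, then $|\log(\mu w_i'/p)|\le2\theta$ a.e. in the region between the graphs of $h_i$ and $\tilde h_i$.*

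*Proof* The first assertion is the optimality condition of the relaxed convex problem. Slater's condition holds, so there is $\mu\ge0$ such that $h_i(t)$ maximizes $p(t)\xi-\mu w_i(t,\xi)$ for a.e. $t$. The value $\mu=0$ would force $h_i=H_{i\max}$, which is not admissible. This proves (2).

Let $\tilde p,\tilde\mu$ correspond to $\tilde h_i\ne h_i$. Since $|P-\tilde P|\le1$ and $(\log\Psi')'\le\theta$, we have $|\log(p/\tilde p)|\le\theta$. The two schedules use the same volume, so each exceeds the other on a set of positive measure. Where $\tilde h_i<\xi<h_i$, (2) gives $\mu w_i'\le p$ and $\tilde p\le\tilde\mu w_i'$. Hence $\mu/\tilde\mu\le e^\theta$, and by symmetry $\tilde\mu/\mu\le e^\theta$. In that region, therefore,
$$p\ge\mu w_i'\ge e^{-\theta}\tilde p\ge e^{-2\theta}p .$$
The other region is treated in the same way. □

Let $P_{k,i}$, $p_{k,i}$ and $\mu_{k,i}$ be the thermal power, the marginal cost and the multiplier just after plant $i$ is updated in sweep $k$. Let $P_{k,0}$ be the thermal power at the start of that sweep. We write
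$$\Delta_{k,i}=h_i^k-h_i^{k-1},\qquad \varepsilon_{k,i}(t,\xi)=\mathbf 1_{\{\xi<h_i^k(t)\}}-\mathbf 1_{\{\xi<h_i^{k-1}(t)\}},$$
so that
$$\int\varepsilon_{k,i}\,d\xi=\Delta_{k,i}(t),\qquad\int_{Q_i}\varepsilon_{k,i}\,w_i'=0.\tag{3}$$

We now interpolate the iterates, giving each update a duration equal to the capacity of its plant. Put $s_i=c_1+\dots+c_i$, with $s_0=0$. Let $P(s,t)$, $s\ge0$, be piecewise affine in $s$ with nodal values $P(k-1+s_i,\cdot)=P_{k,i}$. Then $|\partial_sP|\le1$. We define
$$U(s,t)=\theta^{-1}\log\Psi'(P(s,t)),\qquad e_k(t)=\max_{s,s'\in[k-1,k]}|U(s,t)-U(s',t)|.$$
By (1), $U$ is an increasing 1-Lipschitz function of $P$. Thus $U$ is 1-Lipschitz in $s$, and $e_k\le1$.

**Lemma 2** *For $k\ge1$,*
$$G_k\le\kappa\int_0^1e_k\,dt\le\kappa,\tag{4}$$
$$G_{k-1}-G_k\ge\sum_{i}\Big(\frac{\|\Delta_{k,i}\|^2}{2\kappa}+\frac1\theta\int_{Q_i}|\varepsilon_{k,i}|\,|p_{k,i}-\mu_{k,i}w_i'|\Big).\tag{5}$$

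*Proof* By convexity and Lemma 1,
$$\theta G_k\le\sum_i\int p_{k,m}(h_i^*-h_i^k)\le\sum_i\int(p_{k,m}-p_{k,i})(h_i^*-h_i^k).$$
Since $|p_{k,m}-p_{k,i}|\le\kappa\theta e_k$ and $\sum_i|h_i^*-h_i^k|\le1$, we obtain (4).

The update of plant $i$ lowers $J$ by at least $\int p_{k,i}\Delta_{k,i}+\frac{\theta}{2\kappa}\|\Delta_{k,i}\|^2$. By (3), the first term equals $\int_{Q_i}\varepsilon_{k,i}(p_{k,i}-\mu_{k,i}w_i')$, and this integrand is nonnegative by (2). This gives (5). □

*Remark 1* As $e_k\le\sum_i|\Delta_{k,i}|$, Lemma 2 implies $G_k^2\le2\kappa^3m(G_{k-1}-G_k)$, and hence $G_k\le Cm/k$. This is the standard argument of [2–4]. It remains valid for arbitrary closed convex sets of schedules within the power limits.

## 4 Uniform convergence of the algorithm

By (4), it suffices to find a sweep during which the marginal cost hardly moves. The quadratic terms in (5) do not provide one: a displacement of order one, made in $m$ steps, may contribute only about $1/m$ to them. We shall use the second term of (5). Throughout this section $\theta\le1$.

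We begin with two combinatorial lemmas. The first is a form of Goemans' lemma [11].

**Lemma 3** *Let $X\in\mathbb R^d$, $d\ge2$. The numbers $|X\cdot Z|$, with $Z\in\{0,\pm1\}^d$, meet at most $Cd\log d$ of the intervals $[2^l,2^{l+1})$, $l\in\mathbb Z$.*

*Proof* If they meet $2q$ intervals, we can choose $Z_1,\dots,Z_q$ with $X\cdot Z_{j+1}\ge2X\cdot Z_j>0$. The $2^q$ subset sums of these vectors have different products with $X$, so they are distinct. They lie in $\{-q,\dots,q\}^d$. Hence $2^q\le(2q+1)^d$, which gives $q\le Cd\log d$. □

**Lemma 4** *Let $E\in\{0,\pm1\}^{n\times N}$, and let $\iota$ be the sum of the absolute values of all its row sums and column sums. By replacing at most $2\sqrt{nN\iota}$ entries by zero, one can make all row and column sums vanish.*

*Proof* Form a bipartite digraph with an arc from row $k$ to column $j$ if $E_{kj}=1$, and the opposite arc if $E_{kj}=-1$. Remove directed cycles until none is left. The removed arcs form a matrix with zero row and column sums, so it suffices to count the remaining arcs.

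Order the vertices so that all remaining arcs point forwards. The differences between out-degree and in-degree have not changed, so at most $\iota/2$ arcs leave any initial segment. Define the length of an arc as the number of row vertices between its ends, ends included. Each row vertex is counted by at most $\iota$ arcs, so the total length is at most $n\iota$.

At a column vertex, at most two arcs have any given length. A column of degree $g_j$ therefore contributes at least $g_j^2/4$. Thus $\sum_j g_j^2\le4n\iota$, and the Cauchy–Schwarz inequality completes the proof. □

We next compare the iterates with the optimum. Let $P^*$, $p^*$ and $\mu_i^*$ correspond to $\mathbf h^*$, and define on $Q_i$
$$\sigma_i=\mu_i^*w_i',\qquad r_i=\theta^{-1}|\log(\sigma_i/p^*)|,\qquad \eta_{k,i}=\mathbf 1_{\{\xi<h_i^k(t)\}}-\mathbf 1_{\{\xi<h_i^*(t)\}}.$$
Put $B=9\kappa$. For $k\ge1$, Lemma 1 shows that, a.e. where $\eta_{k,i}\ne0$,
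$$r_i\le2,\qquad B^{-1}\le\sigma_i\le B,\qquad|\sigma_i-p^*|\le B\theta r_i.\tag{6}$$
Since $\varepsilon_{k,i}=\eta_{k,i}-\eta_{k-1,i}$, these bounds also hold where $\varepsilon_{k,i}\neq0$, provided $k\ge2$. In particular,
$$\rho_k:=\sum_i\int_{Q_i}|\eta_{k,i}|\,r_i^2\le4\qquad(k\ge1).$$

**Proposition 1** *There is $\theta_1(\kappa)>0$ such that, if $\theta\le\theta_1$, then $\rho_k\le C\|e_k\|^2$ for all $k\ge1$.*

*Proof* Fix $k$. Let $\Omega$ be the set of triples $(i,t,\xi)$ at which $\eta:=\eta_{k,i}(t,\xi)\ne0$, with Lebesgue measure on each $Q_i$. Its section at any $t$ has measure at most one. Put
$$\phi(t)=\theta^{-1}\log(p_{k,m}/p^*),\qquad\gamma_i=\theta^{-1}\log(\mu_{k,i}/\mu_i^*).$$
If $\eta=1$, then (2) gives $\sigma_i\ge p^*$ and $\mu_{k,i}w_i'\le p_{k,i}$. If $\eta=-1$, both inequalities are reversed. In either case,
$$0\le r_i\le\eta\,(\phi-\gamma_i)+e_k\quad\text{on }\Omega .$$

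Let $I$ be the open interval between $\phi(t)$ and $\gamma_i$. Let $\Omega^+$ and $\Omega^-$ be the parts of $\Omega$ where $\eta(\phi-\gamma_i)$ is positive and negative, respectively. Then $|I|\le e_k$ on $\Omega^-$, and
$$\rho_k\le2\|e_k\|^2+2\int_{\Omega^+}|I|^2.\tag{7}$$
We denote by $S^\pm(\lambda)$ the measure of the subset of $\Omega^\pm$ on which $\lambda\in I$.

(i) *Comparison of $S^+$ with $S^-$.* Let $F=\mathbf 1_{(\lambda,\infty)}$ if $\lambda>0$, and $F=-\mathbf 1_{(-\infty,\lambda)}$ if $\lambda<0$. The volume constraints give $\int_{Q_i}\eta\sigma_i=0$. Hence, by (6), for a.e. $\lambda$,
$$B^{-1}S^+(\lambda)-BS^-(\lambda)\le\int_\Omega\eta\sigma_i\,\big(F(\phi)-F(\gamma_i)\big)=\int_\Omega\eta\sigma_iF(\phi).$$

The function $\sum_i\int\eta\,d\xi=P^*-P_{k,m}$ has the sign of $-\phi$ and modulus at least $|\phi|$, and $p^*\ge1$. Set $y(t)=B\theta\sum_i\int|\eta|r_i\,d\xi$. Replacing $\sigma_i$ by $p^*$ and using (6), we bound the last integral by
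$$\int_0^1|F(\phi)|\,(y-|\phi|)\,dt\le R(\lambda):=\int_0^1(y-|\lambda|)_+\,dt .$$
Thus $S^+\le B^2(S^-+R)$. Moreover, $y\le2B\theta$ and $\|y\|^2\le B^2\theta^2\rho_k$, so
$$\int_{\mathbb R}|\lambda|R(\lambda)\,d\lambda=\frac13\int_0^1y^3\,dt\le B^3\theta^3\rho_k .$$

(ii) *Estimate of $S^-$.* Let $\mathcal M$ be the centered Hardy–Littlewood maximal function of the probability measure $\sum_ic_i\delta_{\gamma_i}$. At a point of $\Omega^-$ with $\lambda\in I$, both $\phi(t)$ and $\gamma_i$ are within $e_k(t)$ of $\lambda$. Therefore
$$S^-(\lambda)\le\mathcal M(\lambda)\,g(\lambda),\qquad g(\lambda)=\int_0^12e_k(t)\,\mathbf 1_{\{|\phi(t)-\lambda|<e_k(t)\}}\,dt,$$
and $\int g\,d\lambda=4\|e_k\|^2$.

(iii) *Conclusion.* Put $f=\mathcal M+1/|\lambda|$. By (i) and (ii), $S^+\le B^2f\,(g+|\lambda|R)$. The weak-type maximal inequality gives $|\{f\ge a\}|\le C/a$ for $a>0$. We write $|I|^2$ as a double integral over $(\lambda,\lambda')\in I^2$ and, by symmetry, restrict it to $f(\lambda')\ge f(\lambda)$. This gives
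$$\int_{\Omega^+}|I|^2\le2\int S^+(\lambda)\,|\{f\ge f(\lambda)\}|\,d\lambda\le C\int(g+|\lambda|R)\,d\lambda\le C\|e_k\|^2+C\theta^3\rho_k .$$
For small $\theta$ the last term can be absorbed into the left side of (7). □

The next proposition is where it matters that each plant has only one multiplier. For $x\in(0,1]$, let $i(x)$ be the index $i$ with $s_{i-1}<x\le s_i$. Given a window $W=\{k_0+1,\dots,k_0+n\}$ and a scale $\tau>0$, put
$$V(s,t)=\frac{U(s+\tau,t)-U(s,t)}{\tau},\qquad\text{so that }|V|\le1 .$$
For $0\le a\le\tau$ define, with $i=i(x)$,
$$\Sigma(a)=\frac1n\sum_{k\in W}\int_0^1\frac1{c_i}\int_{Q_i}V(k-1+x-a,t)\,\varepsilon_{k,i}\,\sigma_i\;d\xi\,dt\,dx .\tag{8}$$

**Proposition 2** *Let $n\ge2$ and $K\ge8^{n^4}$. There exist $k_0\in\{2,\dots,K-n\}$ and $0<\tau\le1/n$ such that $|\Sigma(a)|\le Cn^{-1/2}$ for all $a\in[0,\tau]$.*

*Proof* (i) *Choice of the window.* The sequence $G_k$ is nonnegative and nonincreasing, and $G_1\le\kappa$. There are at least $K/(2n)$ disjoint windows available, so one of them satisfies
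$$G_{k_0}-G_{k_0+n}\le2\kappa n/K.\tag{9}$$

(ii) *Choice of the scale.* Let $N=n^2$, and draw $t_1,\dots,t_N$ independently and uniformly from $[0,1]$. For $x\in[-1,2]$ consider the $n\times N$ matrix
$$\mathbf U(x)=\big(U(k-1+x,t_j)\big)_{k\in W,\ j\le N},$$
and define $\mathbf V(x)$ from $V$ in the same way. We use the product $\langle X,Y\rangle=(nN)^{-1}\sum X_{kj}Y_{kj}$. For each $Z\in\{0,\pm1\}^{n\times N}$, the function $x\mapsto\langle\mathbf U(x),Z\rangle$ is 1-Lipschitz.

Call $x$ *bad at scale $\tau$* if some such $Z$ satisfies
$$\tau/n<|\langle\mathbf U(x),Z\rangle|\le2\tau .$$
By Lemma 3 with $d=n^3$, for each sample a point $x$ is bad at no more than $Cn^3\log^2n$ dyadic scales. We average over the $n^4$ scales $2^{-l}$ with $n^4<l\le2n^4$. This gives a nonrandom $\tau\in[4^{-n^4},1/n]$ for which
$$\int_{-1}^2\Pr(x\text{ is bad})\,dx\le C\,\frac{\log^2n}{n}\le Cn^{-1/2}.\tag{10}$$

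(iii) *Extraction of a circulation.* For each $i$ and $j$ draw, independently of everything else, $\xi_{ij}$ uniformly from $[H_{i\min},H_{i\max}]$ and $\zeta_{ij}$ uniformly from $[0,B]$. Set
$$E^i_{kj}=\varepsilon_{k,i}(t_j,\xi_{ij})\,\mathbf 1_{\{\zeta_{ij}\le\sigma_i(t_j,\xi_{ij})\}} .$$
By (6),
$$\Sigma(a)=B\int_0^1\mathbb E\,\langle\mathbf V(x-a),E^{i(x)}\rangle\,dx .$$

Each column sum of $E^i$ telescopes and has modulus at most one. The entries of a row are independent, and they have mean zero by (3). Hence $\mathbb E\,\iota\le N+n\sqrt N=2N$. Lemma 4 provides a matrix $Z^i$ with zero row and column sums such that $|Z^i_{kj}|\le|E^i_{kj}|$ and
$$\mathbb E\,|\langle\mathbf V(x-a),E^i-Z^i\rangle|\le\sqrt{8/n}.\tag{11}$$

(iv) *The circulation is almost orthogonal to $\mathbf U$.* The entry $\theta^{-1}\log\big(\mu_{k,i}w_i'(t_j,\xi_{ij})\big)$ is the sum of a term depending on the row and a term depending on the column. The matrix with these entries is therefore orthogonal to $Z^i$. Subtracting it from $\mathbf U(x)$ gives, for $i=i(x)$,
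$$\mathbb E\,|\langle\mathbf U(x),Z^i\rangle|\le\frac1{nc_i}\sum_{k\in W}\int_{Q_i}|\varepsilon_{k,i}|\,\big|U(k-1+x,t)-\theta^{-1}\log(\mu_{k,i}w_i')\big| .$$

Here $U(k-1+x,t)$ differs from $\theta^{-1}\log p_{k,i}(t)$ by at most $|\Delta_{k,i}(t)|$. Where $\varepsilon_{k,i}\ne0$, Lemma 1 gives $\mu_{k,i}w_i'\ge1/9$, and hence
$$|\log p_{k,i}-\log(\mu_{k,i}w_i')|\le9\,|p_{k,i}-\mu_{k,i}w_i'| .$$
We integrate in $x$ and use $\int|\varepsilon_{k,i}|\,d\xi=|\Delta_{k,i}|$. By (5) and (9), $\int_0^1\mathbb E|\langle\mathbf U(x),Z^{i(x)}\rangle|\,dx\le C/K$. Markov's inequality then gives
$$\int_0^1\Pr\big(|\langle\mathbf U(x),Z^{i(x)}\rangle|>\tau\big)\,dx\le\frac{C}{K\tau}\le C\,2^{-n^4}.\tag{12}$$

(v) *The circulation is almost orthogonal to $\mathbf V$.* Write $Z=Z^{i(x)}$. Suppose that $|\langle\mathbf U(x),Z\rangle|\le\tau$ and that neither $x-a$ nor $x-a+\tau$ is bad. At these two points $|\langle\mathbf U,Z\rangle|$ is at most $2\tau$ by the Lipschitz property. As they are not bad, it is in fact at most $\tau/n$. Consequently
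$$|\langle\mathbf V(x-a),Z\rangle|\le2/n .$$
In all other cases this quantity is at most one. Combining this with (10), (11) and (12) proves the proposition. □

**Theorem 1** *For every $\kappa\ge1$ there are $\theta_0>0$ and $C$, depending only on $\kappa$, with the following property. For every system of Section 2 with $\theta\le\theta_0$, and every admissible starting schedule,*
$$G_K\le C(\log K)^{-1/16}\qquad(K\ge2).$$
*In particular, the number of sweeps needed to reach a given normalized error is bounded independently of the number of plants, their discharge curves and their order.*

*Proof* By (4) we may assume $K\ge8^{16}$. Let $n$ be the largest integer with $8^{n^4}\le K$. Take $k_0$ and $\tau$ from Proposition 2, and put
$$A^2=\frac1n\int_{k_0}^{k_0+n}\|V(s,\cdot)\|^2\,ds .$$
The average of $U$ over $[s,s+\tau]$ has derivative $V$ and differs from $U$ by at most $\tau/2$. Hence $e_k\le\tau+\int_{k-1}^k|V|\,ds$, and
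$$\frac1n\sum_{k\in W}\|e_k\|^2\le(A+\tau)^2.\tag{13}$$

Since $U$ is an increasing 1-Lipschitz function of $P$, and $p^*\ge1$,
$$V(s,t)^2\le\frac1\tau\int_0^\tau p^*(t)\,V(s,t)\,\partial_sP(s+a,t)\,da .$$
We integrate over $t$, average over $s\in[k_0,k_0+n]$, and translate $s$ by $a$. The ends of the interval contribute at most $2\kappa\tau$. For $i=i(x)$ we have $\partial_sP(k-1+x,t)=-c_i^{-1}\int\varepsilon_{k,i}\,d\xi$. Therefore
$$A^2\le2\kappa\tau+\sup_a|\Sigma^*(a)|,$$
where $\Sigma^*$ is the expression (8) with $p^*$ in place of $\sigma_i$.

By (6) and the Cauchy–Schwarz inequality,
$$|\Sigma^*(a)-\Sigma(a)|\le B\theta\,(A^2+\tau)^{1/2}\Big(\frac1n\sum_{k\in W}(\rho_k+\rho_{k-1})\Big)^{1/2}.$$
Let $\theta\le\theta_1$. Proposition 1, (13) and $\rho_{k_0}\le4$ bound the last average by $C(A+\tau)^2+4/n$. Using Proposition 2 and $\tau\le1/n$, we arrive at
$$A^2\le Cn^{-1/2}+C\theta\,(A^2+1/n).$$

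Choose $\theta_0\le\min\{1,\theta_1\}$ so that $C\theta_0\le1/2$. Then $A\le Cn^{-1/4}$. Finally, by (4) and (13),
$$G_K\le\frac1n\sum_{k\in W}G_k\le\kappa(A+\tau)\le Cn^{-1/4}\le C(\log K)^{-1/16}.\qquad\square$$

## 5 Systems with two load periods

We say that a system has *two load periods* if $[0,T]$ is divided into two sets $T_1,T_2$ of positive measure, on each of which the demand, the discharge curves and the starting schedules do not depend on $t$. By Jensen's inequality and uniqueness, all iterates are then constant on each period.

In this section $\Psi$ is quadratic, with $\Psi''=L$, and $\theta$ need not be small. In our units, (1) implies $\theta\le\kappa$. Let $y_{k,i}$ be the value of $h_i^k$ on $T_1$, and put
$$D_{k,j}=\sum_i|y_{k,i}-y_{j,i}|\le1 .$$

**Proposition 3** *There are numbers $0\le\beta_{k,j}\le C$ such that, for $j>k\ge2$,*
$$2D_{k,j}\le D_{k-1,j}+D_{k,j-1}+\beta_{k-1,j-1}-\beta_{k,j}+C(G_{k-1}-G_j).\tag{14}$$

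*Proof* For a marginal cost $p$, put $R=\|p\|\in[1,\kappa]$ and $u=p|_{T_1}/R$. These quantities inherit the indices of $p$. The number $u$ is an increasing function of the ratio $p|_{T_1}/p|_{T_2}$. It changes by at most $C\theta\delta$ when $P$ changes by at most $\delta$ on both periods.

Suppose that $y_{k,i}>y_{j,i}$. Then $h_i^k<h_i^j$ on $T_2$, and Lemma 1 gives
$$\int p_{k,i}(h_i^k-h_i^j)\ge0\ge\int p_{j,i}(h_i^k-h_i^j).$$
It follows that $u_{k,i}\ge u_{j,i}$. By symmetry, there is always a sign $\varsigma_i=\pm1$ for which both $\varsigma_i(y_{k,i}-y_{j,i})$ and $\varsigma_i(u_{k,i}-u_{j,i})$ are nonnegative.

On $T_1$ we have $P_{k,i}-P_{j,i}=Y_i+\delta_i$, where
$$Y_i=\theta^{-1}R_{k,i}(u_{k,i}-u_{j,i}),\qquad\delta_i=\theta^{-1}(R_{k,i}-R_{j,i})\,u_{j,i}.$$
Therefore
$$\begin{aligned}
2|y_{k,i}-y_{j,i}|-|y_{k-1,i}-y_{j,i}|-|y_{k,i}-y_{j-1,i}|
&\le\varsigma_i\big[(y_{k,i}-y_{k-1,i})-(y_{j,i}-y_{j-1,i})\big]\\
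&=\varsigma_i\,(Y_{i-1}+\delta_{i-1}-Y_i-\delta_i)\\
&\le|Y_{i-1}|-|Y_i|+|\delta_i-\delta_{i-1}| .
\end{aligned}$$
Set $\beta_{k,j}=|Y_m|\le C$. Then $|Y_0|=\beta_{k-1,j-1}$.

It remains to estimate the variation of $\delta_i$. Since $J=R^2/(2\theta)+\text{const}$, the number $R$ never increases along the algorithm. Thus $R_{k,i}$ and $R_{j,i}$ are monotone in $i$, and they lie in a common interval of length at most $\theta^2(G_{k-1}-G_j)$. Also $u\le\kappa$ and $\sum_i|u_{j,i}-u_{j,i-1}|\le C\theta$. Hence
$$\sum_i|\delta_i-\delta_{i-1}|\le C(G_{k-1}-G_j).$$
Summing over $i$ gives (14). □

**Theorem 2** *For every system of Section 2 with quadratic thermal cost and two load periods, $G_K\le CK^{-1/2}$ for all $K\ge1$, where $C$ depends only on $\kappa$.*

*Proof* Fix integers $K,d\ge1$ and put $\alpha_l=\sum_{k=K+1}^{2K}D_{k,k+l}$. Then $\alpha_0=0$ and $\alpha_l\le K$. For $1\le l\le d$, we sum (14) over $k$ with $j=k+l$. The terms in $\beta$ and $G$ telescope, and we obtain
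$$2\alpha_l\le\alpha_{l+1}+\alpha_{l-1}+\Gamma,\qquad\Gamma=C(1+dG_K).$$
Hence $\alpha_{l+1}-\alpha_l\ge\alpha_1-l\Gamma$, and so $K\ge\alpha_d\ge d\alpha_1-d^2\Gamma$.

For $k\ge1$, Lemma 1 gives $\int p_{k+1,i}\Delta_{k+1,i}\ge0\ge\int p_{k,i}\Delta_{k+1,i}$. It follows that $\int_{T_2}|\Delta_{k+1,i}|\le\kappa\int_{T_1}|\Delta_{k+1,i}|$. By (4), therefore, $G_{k+1}\le CD_{k,k+1}$. Consequently
$$G_{4K}\le G_{2K+1}\le\frac{C\alpha_1}{K}\le C_1\Big(\frac1d+\frac dK+\frac{d^2G_K}{K}\Big),$$
with $C_1=C_1(\kappa)$.

Let $\nu=1/(4\sqrt{C_1})$. For $K\ge\nu^{-2}$ take $d=\lceil\nu\sqrt K\rceil\le2\nu\sqrt K$. We get $G_{4K}\le CK^{-1/2}+G_K/4$, that is,
$$\sqrt{4K}\,G_{4K}\le2C+\tfrac12\sqrt K\,G_K .$$
Together with (4) and the monotonicity of $G_K$, this shows that $\sqrt K\,G_K$ is bounded by a constant depending only on $\kappa$. □

## 6 Examples

In both examples $T=1$, the power limits of every plant are $\pm1/(2m)$, and
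$$P_d=0,\qquad\Psi(P)=P+\tfrac L2P^2,\qquad0<L\le1 .$$
Thus $c=1$, and thermal power is measured from a constant demand. As $L\to0$ we have $\theta\to0$, and $\kappa$ can be taken to tend to $1$.

**Example 1** *For every $k\ge1$ there are systems with two load periods, with $\theta$ and $\kappa-1$ arbitrarily small, for which $G_k\ge1/(700\sqrt k)$.*

Take two periods of equal length, $m=\lceil18\sqrt k\rceil$, $w_i(t,h)=h+Lh^2/2$ and $b_i=0$. The volume constraints give
$$J/L=\tfrac12\sum_i\|h_i\|^2+\tfrac12\Big\|\sum_ih_i\Big\|^2,\qquad J^*=0 .$$
As $L\to0$, the admissible pairs of values of $h_i$ converge, in the Hausdorff metric, to the segment $\{(y,-y):|y|\le a\}$, where $a=1/(2m)$. The limiting single-plant minimizers are unique. Hence, for convergent starting points, the first $k$ sweeps converge to those of coordinate descent on
$$F(y)=\tfrac12\sum_iy_i^2+\tfrac12\Big(\sum_iy_i\Big)^2,\qquad|y_i|\le a .$$
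This quadratic belongs to the family studied in [7, 8].

Denote the successive coordinate values by $y_j$, and start from $y_j=a\sin(2\pi j/m)$ for $1-m\le j\le0$. The unconstrained updates satisfy $y_j+\sum_{l=0}^{m-1}y_{j-l}=0$, and this also holds for $j=0$. Subtracting consecutive equations gives
$$2y_j=y_{j-1}+y_{j-m}\qquad(j\ge1).$$
By induction $|y_j|\le a$, so these updates are admissible. The differences $y_j-y_{j-1}$ have modulus at most $2\pi a/m$ for $j\le1$, and the recurrence extends this bound to all $j$.

The $j$-th update lowers $F$ by $(y_j-y_{j-m})^2=(y_j-y_{j-1})^2$. Initially $F=ma^2/4$, so after $k$ sweeps
$$F\ge\frac{ma^2}{4}\Big(1-\frac{16\pi^2k}{m^2}\Big)\ge\frac1{32m}\ge\frac1{608\sqrt k}.$$
The claim follows for small $L$. Thus Theorem 2 is sharp, and the usual rate $1/k$ cannot hold uniformly in $m$.

**Example 2** *If the energy $\int h_i$ of each plant is prescribed as well as its volume, then for every $m\ge20$ and $0<L\le1$ there is a system with $G_k\ge1/576$ for all $k\le m/20$.*

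We adapt the classical example of cyclic projections onto equally spaced lines (see [15]). Take three periods of equal length. The functions with mean zero that are constant on each period form a plane in $L^2$, which we identify isometrically with $\mathbb C$. On this plane $\|f\|_\infty\le\sqrt2\,\|f\|$.

Put $\omega=\exp(\mathrm i\pi/m)$, and let $f_j$ be the function represented by $\omega^j$. For the $j$-th plant take
$$w_j(t,h)=(2+f_j(t))\,h,\qquad b_j=0,\qquad\int_0^1h_j\,dt=0 .$$
Its admissible schedules that are constant on each period form a segment of the line $\mathrm i\omega^j\mathbb R$. The normalized error is $\|P\|^2/2$.

Let $\varrho=\cos(\pi/m)$ and $z=\varrho\omega$, and define
$$P_j=\frac{z^j}{12},\qquad g_j=-\frac{\mathrm i\tan(\pi/m)}{12\,(1+\varrho^{-m})}\,z^j .$$
Since $z^{-1}=1-\mathrm i\tan(\pi/m)$ and $z^{-m}=-\varrho^{-m}$, summing a geometric progression gives
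$$P_j=-(g_j+g_{j-1}+\dots+g_{j-m+1}).$$
For $j\ge1-m$ we have $|g_j|\le\tan(\pi/m)/12\le1/(3m)$, so the power limits are respected. Moreover, $g_j$ lies on the line $\mathrm i\omega^j\mathbb R$, and $P_j$ is orthogonal to that line.

Starting from $(g_{1-m},\dots,g_0)$, the $j$-th update of the algorithm is therefore exactly $g_j$. For $k\le m/20$ this yields
$$G_k=\frac{\varrho^{2mk}}{288}\ge\frac{1-\pi^2k/m}{288}\ge\frac1{576}.$$
With two constraints per plant, the linear dependence on $m$ in Remark 1 is thus unavoidable.

## 7 Conclusions

For convex plants with one volume constraint and sufficiently small hydraulic influence, dividing a given capacity among more plants cannot make cyclic coordinate descent arbitrarily slow. This holds with pumping, without losses and without uniqueness of the optimum. It fails once a second integral constraint is added. For a quadratic cost and two load periods, the exact uniform order of convergence is $k^{-1/2}$.

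For general load curves we have not determined the optimal uniform rate, which lies between $k^{-1/2}$ and $(\log k)^{-1/16}$. The upper bound establishes independence of $m$, but is too weak to predict practical iteration counts. We have not optimized $\theta_0$, and we do not know whether the smallness condition can be removed. The proofs also leave open the case of cascades and of heads that depend on the discharged volume, both of which occur in the numerical example of [1].

## References

1. Bayón, L., Grau, J.M., Ruiz, M.M., Suárez, P.M.: Cyclic coordinate descent in hydrothermal nonsmooth problems. Numer. Algorithms **59**, 227–247 (2012)
2. Beck, A., Tetruashvili, L.: On the convergence of block coordinate descent type methods. SIAM J. Optim. **23**, 2037–2060 (2013)
3. Hong, M., Wang, X., Razaviyayn, M., Luo, Z.Q.: Iteration complexity analysis of block coordinate descent methods. Math. Program. **163**, 85–114 (2017)
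4. Sun, R., Hong, M.: Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. arXiv:1512.04680
5. Beck, A., Pauwels, E., Sabach, S.: The cyclic block conditional gradient method for convex optimization problems. SIAM J. Optim. **25**, 2024–2049 (2015)
6. Saha, A., Tewari, A.: On the nonasymptotic convergence of cyclic coordinate descent methods. SIAM J. Optim. **23**, 576–601 (2013)
7. Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program. **185**, 487–520 (2021)
8. Lee, C.P., Wright, S.J.: Random permutations fix a worst case for cyclic coordinate descent. IMA J. Numer. Anal. **39**, 1246–1275 (2019)
9. Park, J.: A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630
10. Gladin, E., Ibodova, E.: Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240
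11. Radzik, T.: Newton's method for fractional combinatorial optimization. In: Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science, pp. 659–669 (1992)
12. Huang, H., Ma, J., Shapira, A., Sudakov, B., Yuster, R.: Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs. Combin. Probab. Comput. **22**, 859–873 (2013)
13. Kruzhkov, S.N.: First order quasilinear equations in several independent variables. Math. USSR Sb. **10**, 217–243 (1970)
14. Crandall, M.G., Liggett, T.M.: Generation of semi-groups of nonlinear transformations on general Banach spaces. Amer. J. Math. **93**, 265–298 (1971)
15. Oswald, P., Zhou, W.: Random reordering in SOR-type methods. Numer. Math. **135**, 1207–1220 (2017)
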